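# From Variance to Rényi Divergence: A Sharp PAC Lower Bound for Offline Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhou, Shen and Liu (2024) proved a PAC lower bound on the expected objective value of a generative model trained on re-weighted offline examples. Their bound charges the weight function for its variance, and this charge does not decay with the sample size $m$. We first show that their inequality holds without the charge. We then determine what a weight function must cost if the bound is to be tight. In dimension $d\ge4$ we construct a bound that holds uniformly over countably many models and a class of possibly unbounded weights. For a model that fits its target, the bound is within $\tilde O((\kappa/m)^{2/d})$ of the truth, where $\log\kappa$ is the Rényi divergence of order $(d+2)/(d-2)$ between the target and the data distribution. No PAC bound attains this rate with a smaller order. The dependence on sample size, misfit and model complexity is also optimal up to logarithmic factors.

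## 1 Introduction

In offline optimization, a designer must propose inputs at which an unknown function $f$ is large. The only evidence is a set of $m$ examples $(x_i,f(x_i))$, where the $x_i$ are independent draws from an unknown distribution $\mu$.

Zhang et al. (2024) proposed to choose a weight function $w\ge0$ with $\mathbb E_\mu[w(f)]=1$ and to fit a generative model $p^\theta$ to the target $q_w=w(f)\mu$. The quantity of interest is $J(\theta)=\mathbb E_{p^\theta}[f]$. Their Theorem 1 assumes a bounded $K$-Lipschitz objective and a regular diffusion model whose point-wise denoising loss is at most $\Delta$. It states that, with high probability, for all $\theta$ and all normalized $L$-Lipschitz weights bounded by $B$,

$$
J(\theta)\ge \hat J(w)-c_0K\sqrt{\hat{\mathcal L}(\theta,w)}-c_0K\sqrt{2\Delta}\,\hat V(w)^{1/4}-c_1KW_2(\bar q_w,\mathcal N)-c_0K\sqrt{2\hat{\mathfrak R}}-O(m^{-1/8}).\tag{1}
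$$

Here $\hat J$ and $\hat{\mathcal L}$ are the weighted sample means of $f$ and of the denoising loss, and $\hat V$ is the empirical variance of the weights. The term $\hat{\mathfrak R}$ is a Rademacher complexity, and $\bar q_w$ is the fully noised target.

The variance term is meant to price the difficulty of learning from skewed weights. Is it the right price? We judge a lower bound by its *slack*, the amount by which it falls short of $J(\theta)$, and obtain three answers.

First, (1) remains true with the variance and Rademacher terms deleted and $m^{-1/8}$ replaced by $m^{-1/2}$ (Proposition 1). In particular, the slack of (1) does not tend to zero for any weight of positive variance.

Second, there is a PAC lower bound that needs no regularity of the model and has slack

$$
\tilde O\left(K\left[\varepsilon+\Big(\frac{\varepsilon+(1+D)/n}{n}\Big)^{1/d}\right]\right),\qquad n=\frac m\kappa \tag{2}
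$$

(Theorem 1). Here $\varepsilon$ is the squared Hellinger distance between model and target, and $D$ is the description length of the model. For a monotone weight one can take $\kappa=\kappa_{\alpha_*}(w)$, where

$$
\kappa_\alpha(w)=\big(\mathbb E_\mu[w(f)^\alpha]\big)^{1/(\alpha-1)},\qquad \alpha_*=\frac{d+2}{d-2}.
$$

The quantity $\log\kappa_\alpha(w)$ is the Rényi divergence of order $\alpha$ of $q_w$ from $\mu$.

Third, (2) is optimal up to logarithmic factors (Theorem 2), and $\alpha_*$ cannot be lowered (Theorem 3). Variance corresponds to $\alpha=2$, so it is the critical moment only for $d=6$. It is insufficient for $d=4,5$, and for $d>6$ it may be infinite without harming the rate.

Section 2 collects the tools, and Section 3 states the results. Section 4 draws the consequences for learning a weight function. Section 5 discusses earlier work and what remains open. The longer proofs are in the appendix.

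## 2 Preliminaries

Throughout, $\mathcal X=[0,1]^d$ with $d\ge4$, the function $f$ is $K$-Lipschitz, $m\ge3$ and $\delta\in(0,1)$. A model is a known distribution on $\mathcal X$. We write $|v|$ for the total mass of a measure $v$, and $H^2(q,p)=\int(\sqrt{dq}-\sqrt{dp})^2$. The symbol $\lesssim$ hides absolute constants.

### 2.1 Layered weight functions

A *layered weight* is a function

$$
w(y)=\int_0^\infty \mathbf 1\{y\in I_s\}\,ds,
$$

given together with a measurable family of intervals $(I_s)$, which may be empty or unbounded. For an interval $I$, let $\mu_I$ be the restriction of $\mu$ to $\{f\in I\}$, and abbreviate $\mu_s=\mu_{I_s}$. Clipping at height $b$ gives the measure $q^b=\int_0^b\mu_s\,ds$ and loses the mass $T(b)=\int_b^\infty|\mu_s|\,ds$.

Put $\gamma=\alpha_*-1=4/(d-2)$, so $\gamma\le2$. A normalized layered weight *has index* $\kappa\ge1$ if

$$
T(b)\le(\kappa/b)^\gamma\quad\text{for all } b>0.\tag{3}
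$$

There are two main examples.

- A monotone or unimodal weight is layered by $I_s=\{w>s\}$. Then $T(b)=\mathbb E(w-b)_+\le b^{-\gamma}\mathbb E w^{1+\gamma}$, so it has index $\kappa_{\alpha_*}(w)$.
- An $L$-Lipschitz weight $w:[-F,F]\to[0,B]$, as in (1), is layered by the connected components of the sets $\{w>s\}$. There are at most $1+\#\{w=s\}$ components at height $s$. By the area formula, this count integrates to at most $B+2LF$. After re-indexing, $I_s=\emptyset$ for $s>B+2LF$, so $w$ has index $B+2LF$.

### 2.2 Denoising diffusion probabilistic model

For a noise schedule $\beta$, let $\sigma_t^2=1-\exp(-\int_0^t\beta)$ and $\phi_t(\cdot|x)=\mathcal N(\sqrt{1-\sigma_t^2}\,x,\sigma_t^2\mathrm{Id})$. The model starts from the standard Gaussian $\mathcal N$ at time $1$. It runs backward to a time $\tau\in[0,1)$ with drift $\beta(t)(z/2+s^\theta_t(z))$ and diffusion coefficient $\sqrt{\beta(t)}$. Its output is projected onto $\mathcal X$. The point-wise denoising loss is

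$$
\ell^\theta(x)=\int_\tau^1\beta(t)\,\mathbb E_{z\sim\phi_t(\cdot|x)}\|s^\theta_t(z)-\nabla\log\phi_t(z|x)\|^2dt .
$$

Inequality (1) takes $\tau=0$. It inherits from Kwon et al. (2022) the condition

$$
\langle s_t^\theta(z)-s_t^\theta(z'),z-z'\rangle\le L_s(t)\|z-z'\|^2\tag{4}
$$

and the constants $c_0=(\int_\tau^1\beta\Gamma^2)^{1/2}$ and $c_1=\Gamma(1)$, where $\Gamma(t)=\exp\int_\tau^t\beta(\frac12+L_s)$.

Score matching also controls the misfit in (2). Let $\tau=0$ and let $q_t$ be the noised target. Under its regularity conditions, Theorem 1 of Song et al. (2021) gives

$$
H^2(q_w,p^\theta)\le \mathrm{KL}(q_w\|p^\theta)\le\frac12\int_0^1\beta\,\mathbb E_{q_t}\|s_t^\theta-\nabla\log q_t\|^2dt+\mathrm{KL}(\bar q_w\|\mathcal N).
$$

This integral is the *excess* denoising loss, which vanishes at the true score. We use this inequality only to interpret $\varepsilon$.

### 2.3 Deviation bound for weighted collisions

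Let $\Theta$ be countable, with description lengths $D_\theta$ satisfying $\sum_\theta e^{-D_\theta}\le1$. Take three disjoint folds $S_0,S_1,S_2$ of $m_0=\lfloor m/3\rfloor$ examples each, and set

$$
\nu=\frac{9\log(m^5/\delta)}{m_0},\qquad \eta=\nu+\frac{9D_\theta}{m_0}.
$$

Let $\hat\mu$ and $\hat\mu'$ be the empirical measures of $S_1$ and $S_2$. Their restrictions $\hat\mu_I$ and $\hat\mu'_I$ are observable. The fold $S_0$ defines

$$
f_0(x)=\max_{i\in S_0}\{f(x_i)-K\|x-x_i\|\},\qquad r=f-f_0 .
$$

The residual $r$ is $2K$-Lipschitz, vanishes on $S_0$, and takes values in $[0,R]$, where $R=2K\sqrt d$.

At level $j$, partition $\mathcal X$ into $N_j=2^{jd}$ dyadic cubes. Let $\mathcal E_j$ be the set of cubes that contain no point of $S_0$. With $p=p^\theta$, define

$$
P_j=\frac1m+\sum_{Q\in\mathcal E_j}p(Q),\qquad
\langle u,v\rangle_j=\sum_{Q\in\mathcal E_j}\frac{u(Q)v(Q)}{p(Q)+P_j/N_j},\qquad
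\lambda_j=\frac{N_j\nu\eta}{P_j}.
$$

The associated seminorm is $\|\cdot\|_j$. Write $\hat y\approx_\lambda y$ if $|\sqrt{\hat y}-\sqrt y|\le\sqrt\lambda$, and put $[\hat y]^\pm_\lambda=(\sqrt{\hat y}\pm\sqrt\lambda)_+^2$. If $\hat y\approx_\lambda y$, then

$$
y-4\sqrt{\lambda y}\le[\hat y]^-_\lambda\le y\le[\hat y]^+_\lambda\le(\sqrt y+2\sqrt\lambda)^2.\tag{5}
$$

**Lemma 1.** *With probability at least $1-\delta$, the following hold for all $\theta\in\Theta$, all $j\ge1$ with $N_j\le m^2$, and all intervals $I,I'$:*

- (a) $\mu(Q)\le\nu$ *for every* $Q\in\mathcal E_j$;
- (b) $|\hat\mu_I|\approx_\nu|\mu_I|$ *and* $\int r\,d\hat\mu_I\approx_{R\nu}\int r\,d\mu_I$;
- (c) $\langle\hat\mu_I,p\rangle_j\approx_\eta\langle\mu_I,p\rangle_j$;
- (d) $\langle\hat\mu_I,\hat\mu'_{I'}\rangle_j\approx_{\lambda_j}\langle\mu_I,\mu_{I'}\rangle_j$.

The proof is in Appendix A.1. No weight function appears in the lemma, so one event serves all layered weights and all clipping heights.

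## 3 Main Results

We begin with a deterministic form of (1).

**Proposition 1.** *Let $p^\theta$ be a diffusion model satisfying (4). For every dataset and every probability vector $\omega$, with $\bar q_\omega=\sum_i\omega_i\phi_1(\cdot|x_i)$,*

$$
J(\theta)\ge\sum_i\omega_if(x_i)-c_0K\Big(\sum_i\omega_i\ell^\theta(x_i)\Big)^{1/2}-c_1KW_1(\bar q_\omega,\mathcal N)-K\sigma_\tau\sqrt{2d}.\tag{6}
$$

*Consequently, under the hypotheses of (1), with probability at least $1-\delta$, for all $\theta$ and $w$,*

$$
J(\theta)\ge \hat J(w)-c_0K\sqrt{\hat{\mathcal L}(\theta,w)}-c_1KW_2(\bar q_w,\mathcal N)-O(m^{-1/2}).\tag{7}
$$

*Proof.* Draw $i\sim\omega$ and $X_1\sim\phi_1(\cdot|x_i)$. Couple $Y_1\sim\mathcal N$ to $X_1$ optimally for $W_1$. Run both backward with the same Brownian motion, independent of $(i,X_1,Y_1)$. Use the score $s^\theta_t$ for $Y$ and $\nabla\log\phi_t(\cdot|x_i)$ for $X$. Given $i$, the law of $X_t$ is $\phi_t(\cdot|x_i)$.

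The noise cancels in $Y-X$, so (4) and Grönwall's inequality give

$$
\|Y_\tau-X_\tau\|\le\Gamma(1)\|Y_1-X_1\|+\int_\tau^1\beta\Gamma\,\|s_t^\theta(X_t)-\nabla\log\phi_t(X_t|x_i)\|\,dt .
$$

For $\tau=0$ this follows by taking a limit. Take expectations and apply Cauchy–Schwarz. We have $\mathbb E\|X_\tau-x_i\|\le\sigma_\tau\sqrt{2d}$, and projection does not increase the distance to $x_i$. The Lipschitz property of $f$ now gives (6), with or without the projection.

For (7), take $\omega_i\propto w(f(x_i))$. Appendix A.2 shows that the normalization costs $O(m^{-1/2})$. ∎

Bounds that hold surely have a limit of their own. None can exceed $\mathbb E_{p^\theta}\max_i\{f(x_i)-K\|x-x_i\|\}$, because this envelope is an objective consistent with the data. For $f=0$ and a uniform model, a volume count gives slack at least $\frac K4(2m)^{-1/d}$. To do better, a bound must use the randomness of the sample, and it is here that skewed weights have a real cost.

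Our bound clips the weight at a different height on each spatial scale. Fix a top height $\bar b\ge0$. For $0\le b\le\bar b$, define

$$
\hat T(b)=\int_b^{\bar b}\big[\,|\hat\mu_s|\,\big]^+_\nu\,ds,
$$

$$
\hat U_j(b)=\int_0^b\!\!\int_0^b\big[\langle\hat\mu_s,\hat\mu'_{s'}\rangle_j\big]^+_{\lambda_j}ds\,ds'-2\int_0^b\big[\langle\hat\mu_s,p\rangle_j\big]^-_\eta ds+\|p\|_j^2,
$$

$$
\hat G_j=\inf_{0\le b\le\bar b}\Big\{\hat T(b)+\min\Big(P_j+N_j\nu b,\ \sqrt{2P_j\hat U_j(b)_+}\Big)\Big\}.
$$

The lower bound is

$$
\underline J(\theta,w)=\sup_{\bar b,\,j^*}\Bigg\{\underbrace{\int f_0\,dp+\int_0^{\bar b}\Big[\int r\,d\hat\mu_s\Big]^-_{R\nu}ds}_{\text{empirical utility}}-\underbrace{R\Big(2\sum_{j=1}^{j^*}2^{-j}\hat G_j+2^{-j^*}(1+\hat T(0))\Big)}_{\text{empirical generative penalty}}\Bigg\},\tag{8}
$$

where the supremum is over finite $\bar b\ge0$ and integers $j^*\ge0$ with $N_{j^*}\le m^2$. Evaluating (8) requires no knowledge of $\mu$ and no further queries of $f$.

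**Theorem 1.** *Let $f$ be $K$-Lipschitz, and let $\mu$ and the models $p^\theta$ be arbitrary distributions on $\mathcal X$. With probability at least $1-\delta$, the following hold for every $\theta\in\Theta$ and every layered weight $w$.*

*(i) Whether or not $w$ is normalized, $J(\theta)\ge\underline J(\theta,w)$.*

*(ii) If $w$ is normalized and has index $\kappa$, and $\varepsilon=H^2(q_w,p^\theta)$, then*

$$
J(\theta)-\underline J(\theta,w)\lesssim K\sqrt d\,\Big\{\varepsilon+\big[\kappa\nu(\varepsilon+\kappa\eta)\big]^{1/d}\log^2m\Big\}.\tag{9}
$$

The proof is in Appendix A.3. In outline, an overall slack $h$ requires the $\chi^2$ discrepancy at scale $zh$ to be certified to accuracy $z^{-2}$. By (3), this permits clipping at $b=\kappa z^{2/\gamma}$. Collisions between examples of weight $b$ then add noise of order $(zh)^{-d}b^2/m^2$. For $h=(\kappa/m)^{2/d}$ this noise equals $z^{4/\gamma-d}$, which is at most $z^{-2}$ exactly when $\gamma\ge4/(d-2)$.

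For a diffusion model one may report the larger of (6) and (8), and so retain the improvement (7). An uncountable class can be handled through a net, since $|J(\theta)-J(\theta')|\le KW_1(p^\theta,p^{\theta'})$.

We turn to the converses. An *instance* is a pair $(\mu,f)$ with $f$ being $K$-Lipschitz. A *valid bound* for a class $\Theta$ is a possibly randomized function $\hat L$ of the data such that, on every instance,

$$
\Pr\{\hat L(\theta)\le J(\theta)\text{ for all }\theta\in\Theta\}\ge3/4 .
$$

For $\delta\le1/4$, an example is $\sup_w\underline J(\theta,w)$.

**Theorem 2.** *Let $B\ge1$, $n=m/B\ge2$, $\varepsilon\in[0,1]$ and $1\le D\le n$. There is a class with $\log|\Theta|\le D$ that has the following property. For every valid bound, there are an instance, a normalized nondecreasing weight of index $B$, and a model with $H^2(q_w,p^\theta)\le\varepsilon$ such that, with probability at least $1/2$,*

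$$
J(\theta)-\hat L(\theta)\gtrsim\frac Kd\left[\varepsilon+\Big(\frac{\varepsilon+D/n}{n\log^3(2n)}\Big)^{1/d}\right].
$$

The weights in Theorem 2 are multiples of indicators, for which all Rényi divergences coincide. The next result separates the orders.

**Theorem 3.** *Let $\alpha=1+\gamma'$ with $0<\gamma'<4/(d-2)$, and put*

$$
\chi=\frac{4-(d-2)\gamma'}{2d\,(4+(d+2)\gamma')}>0.
$$

*For all large $m$, there is a single model $p^\theta$ that has the following property. For every valid bound, there are an instance and a normalized nondecreasing weight with $q_w=p^\theta$ and $\mathbb E_\mu[w(f)^\alpha]\le2$ such that, with probability at least $1/2$,*

$$
J(\theta)-\hat L(\theta)\ge c(d,\alpha)\,K\,m^{-2/d+\chi},\qquad c(d,\alpha)>0.
$$

Thus a bounded moment of order $\alpha$ guarantees slack $\tilde O(m^{-2/d})$ for well-fitted models **if and only if** $\alpha\ge(d+2)/(d-2)$. The converses are proved in Appendices A.4–A.6.

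## 4 Algorithm

Theorem 1 suggests maximizing $\underline J$ jointly in $\theta$ and $w$. On the event of the theorem, any maximizer satisfies

$$
J(\hat\theta)\ge\underline J(\hat\theta,\hat w)\ge\underline J(\theta,w)\quad\text{for all }(\theta,w).
$$

It therefore competes with every model in the class, up to the right side of (9). The learner needs neither $\kappa$, nor $\varepsilon$, nor the normalizing constant of $w$.

The tradeoff between utility and $\kappa_{\alpha_*}$ has a closed-form solution. For a threshold $y_0$ with $\mu(f>y_0)>0$, let $w_*$ be the normalized weight

$$
w_*(y)\propto(y-y_0)_+^{(d-2)/4}.
$$

If $w$ is normalized and $\kappa_{\alpha_*}(w)\le\kappa_{\alpha_*}(w_*)$, Hölder's inequality under $\mu$ gives

$$
\mathbb E_{q_w}f-y_0\le\|w_*(f)\|_{\alpha_*}\,\|(f-y_0)_+\|_{\alpha_*/(\alpha_*-1)}=\mathbb E_{q_{w_*}}f-y_0 .
$$

So $w_*$ has the largest utility for its Rényi divergence. This duality is familiar from distributionally robust optimization (Duchi and Namkoong, 2021). Theorems 1 and 3 determine the exponent.

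**A toy example.** Let $\mu$ be uniform, let $f$ be the first coordinate, and let $w(y)=(1-a)(1-y)^{-a}$. If $d>6$ and $\frac12\le a<\frac{d-2}{d+2}$, the weight is unbounded and has infinite variance, so (1) does not apply. Its index is finite, and Theorem 1 certifies the model $q_w$ with slack $\tilde O(m^{-2/d})$.

## 5 Concluding Remarks

**Critical Rényi order vs. variance.** Cortes et al. (2010) control importance-weighted learning through the Rényi divergence of order two. Chatterjee and Diaconis (2018) relate the sample size of importance sampling to the Kullback–Leibler divergence. Our critical order depends on the dimension and tends to one as $d$ grows. Weight clipping (Ionides, 2008) and the doubly robust form of our empirical utility (Dudík et al., 2011) are standard. To our knowledge, the critical order, the scale-dependent clipping that attains it, and the construction behind Theorem 3 are new.

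**Certifying a value vs. testing a distribution.** The exponent $2/d$ and the use of collision statistics across scales come from Wasserstein identity testing (Do Ba et al., 2011; Deng et al., 2017). The combination $\varepsilon+1/n$ mirrors the price of tolerance found by Canonne et al. (2022). Theorem 2 uses their moment-matching approach, which follows Wu and Yang (2016). Turning a held-out risk estimate into an honest confidence statement follows Robins and van der Vaart (2006). In these works the sample comes from the distribution under study. Here the target is defined by a learned weight of an unknown function, so the location of the heavily weighted region is itself unknown.

**PAC bounds vs. other guarantees for tilted generation.** Mandal et al. (2026) bound the Wasserstein error of an exponentially re-weighted empirical measure at rate $m^{-1/d}$, with constants that involve second moments of the weight. Yuan et al. (2023) prove reward guarantees for conditional diffusion under a low-dimensional structural model. Choi (2026) gives conformal bounds for individual candidates, valid under oracle importance weights. Theorem 1(i) remains valid however wrong the model or the weight may be.

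Several limitations remain. The upper and lower bounds differ by logarithmic and dimension-dependent factors. The converses allow arbitrary models and data distributions, so known smoothness could permit faster rates. For $d\le3$, embedding in $\mathbb R^4$ gives slack $\tilde O(m^{-1/2})$ for well-fitted models, and we do not claim that this is optimal. We have not studied the cost of maximizing (8) or run experiments.

## Appendix A: Proof of Technical Results

### A.1 Proof of Lemma 1

Let $t_0=\log(m^5/\delta)\ge4$ and $t_\theta=t_0+D_\theta$. If $\hat y$ is the average of $m_0$ i.i.d. variables in $[0,G]$ with mean $y$, then

$$
\Pr\{|\sqrt{\hat y}-\sqrt y|>\sqrt{Gt/m_0}\}\le2e^{-t}.\tag{10}
$$

This follows from the multiplicative Chernoff bound and the inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$.

*Empty cubes.* A cube with $\mu(Q)>t_0/m_0$ misses $S_0$ with probability at most $e^{-t_0}$. Any other cube has $\hat\mu(Q)>3t_0/m_0$ with probability at most $e^{(e-1)t_0-3t_0}\le e^{-t_0}$. There are at most $2m^2$ cubes. Except with probability $2\delta/m^3$, we therefore have $\mu(Q),\hat\mu(Q)\le\nu$ on every $\mathcal E_j$. This proves (a).

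*A finite family of intervals.* Cut the line at the $i/m_0$-quantiles of $f$ under $\mu$. This gives at most $2m_0-1$ pieces, each a single point or an open gap of mass at most $1/m_0$. Let $\mathcal I$ consist of the empty set and all unions of consecutive pieces. Then $|\mathcal I|\le m^2/4$. Every interval lies between two members of $\mathcal I$ whose difference has mass at most $2/m_0$.

Fix $I,I'\in\mathcal I$ and condition on $S_0$. For (b), apply (10) with $t=t_0$ and with $G=1$ and $G=R$. For (c), apply it with $t=t_\theta$ and $G=1$. For (d), put $G=N_j\nu/P_j$ and apply it twice with $t=t_\theta$:

- Given also $S_1$, the quantity $\langle\hat\mu_I,\hat\mu'_{I'}\rangle_j$ is an average over $S_2$ with mean $\langle\hat\mu_I,\mu_{I'}\rangle_j$. Its summands lie in $[0,G]$ whenever $\hat\mu(Q)\le\nu$ on $\mathcal E_j$.
- The quantity $\langle\hat\mu_I,\mu_{I'}\rangle_j$ is an average over $S_1$ with mean $\langle\mu_I,\mu_{I'}\rangle_j$. Its summands lie in $[0,G]$ whenever $\mu(Q)\le\nu$ on $\mathcal E_j$.

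There are at most $m$ levels. The total failure probability is thus at most $3\delta/m^3+\sum_\theta6m|\mathcal I|^2e^{-t_\theta}<\delta$.

*All intervals.* Each quantity in (b)–(d) is monotone in its intervals. Passing between the inner and outer brackets changes its population value by at most $4G/m_0$. The square root of that value then changes by at most $\sqrt{Gt/m_0}$. The total deviation of square roots is at most $3\sqrt{Gt/m_0}$, as claimed. ∎

### A.2 Proof of (7)

For an interval $I$, let

$$
e_I(z)=\frac1m\sum_i\mathbf 1\{f(x_i)\in I\}\phi_1(z|x_i)-\int\phi_1(z|x)\,d\mu_I(x),
$$

and put $\Xi=\int(1+\|z\|)\sup_I|e_I(z)|\,dz$. Symmetrize, sort the examples by $f(x_i)$, and apply Doob's maximal inequality to the partial sums. This gives

$$
\mathbb E\sup_I|e_I(z)|\lesssim m^{-1/2}\sup_{x\in\mathcal X}\phi_1(z|x).
$$

The right side is integrable against $1+\|z\|$. The bounded differences inequality then gives $\Xi=O(\sqrt{\log(2/\delta)/m})$ with probability at least $1-\delta$.

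Let $\hat Z=\frac1m\sum_iw(f(x_i))$ and $\omega_i=w(f(x_i))/(m\hat Z)$. Integrating over the layers of $w$ gives

$$
|\hat Z-1|\le(B+2LF)\Xi,\qquad W_1(\bar q_\omega,\bar q_w)\le\int\|z\|\,|\bar q_\omega-\bar q_w|\le(1+\sqrt d)(B+2LF)\Xi .
$$

In particular, $\hat Z>0$ for large $m$. Replacing $\omega_i$ by $\hat Z\omega_i$ changes the first term of (6) by at most $F|\hat Z-1|$. It changes the square root by at most $\sqrt\Delta|\hat Z-1|$. Since $W_1\le W_2$ and $\sigma_0=0$, (7) follows. ∎

### A.3 Proof of Theorem 1

We work on the event of Lemma 1.

**Step 1: validity.** Choose a point $x_Q$ in each dyadic cube $Q$, taken from $S_0$ when possible. Let $Q_j(x)$ be the level-$j$ cube containing $x$. Since $r(x_{\mathcal X})=0$,

$$
r(x)=\sum_{j=1}^{j^*}\big[r(x_{Q_j(x)})-r(x_{Q_{j-1}(x)})\big]+\big[r(x)-r(x_{Q_{j^*}(x)})\big].
$$

The $j$-th summand is constant on level-$j$ cubes, vanishes outside $\mathcal E_j$, and has absolute value at most $2R2^{-j}$. The last term has absolute value at most $R2^{-j^*}$. Hence

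$$
\Big|\int r\,d(p-q^{\bar b})\Big|\le2R\sum_{j=1}^{j^*}2^{-j}\sum_{Q\in\mathcal E_j}|p(Q)-q^{\bar b}(Q)|+R2^{-j^*}(1+|q^{\bar b}|).\tag{11}
$$

By (5), we have $|q^{\bar b}-q^b|\le\hat T(b)$ and $\|q^b-p\|_j^2\le\hat U_j(b)$. The sum $\sum_{\mathcal E_j}|p(Q)-q^b(Q)|$ is at most $P_j+N_j\nu b$ by Lemma 1(a). It is also at most $\sqrt{2P_j}\,\|q^b-p\|_j$ by Cauchy–Schwarz.

The inner sum in (11) is therefore at most $\hat G_j$. So the right side of (11) is at most the penalty in (8), which we call $\mathrm{pen}$. Since $J(\theta)=\int f_0\,dp+\int r\,dp$, Lemma 1(b) and (5) prove (i). They also give, for every admissible $\bar b$ and $j^*$,

$$
J-\underline J\le2\,\mathrm{pen}+4R\sqrt\nu\int_0^{\bar b}\sqrt{|\mu_s|}\,ds.\tag{12}
$$

**Step 2: parameters.** Put $\zeta=\varepsilon+\kappa\eta$ and $h=(\kappa\nu\zeta)^{1/d}$. If $h\ge1$, take $\bar b=j^*=0$ in (12), which proves (9). Assume now that $h<1$. Then

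$$
1/m\le\nu\le\kappa\nu\le h^{d/2}.
$$

Let $j^*$ be the largest integer with $2^{-j^*}\ge h$, so that $N_{j^*}\le m^2$. For $0\le j\le j^*$, set

$$
z_j=2^{-j}/h\in[1,1/h],\qquad b_j=\kappa z_j^{(d-2)/2},\qquad \bar b=b_0 .
$$

Then $\bar b\nu\le h$, so $\bar b\le m$. By (5),

$$
\hat T(b)\le2T(b)+8h\quad\text{for }b\le\bar b.\tag{13}
$$

Fix $j$ and drop it from the notation. Put $u=N\kappa\nu=z^{-d}/\zeta$. Direct substitution with $b=b_j$ gives

$$
T(b)\le z^{-2},\qquad N\nu b\,\varepsilon\le z^{-2},\qquad P\lambda b^2\le z^{-2}.\tag{14}
$$

Let $s_i=2^{-i}b$. Split $(0,b]$ into the blocks $(s_{i+1},s_i]$, ending with $(0,s_i]$ at the first $i$ for which $s_i\le\kappa$. There are at most $\Lambda=2+\log_2m$ blocks, and their right endpoints lie in $(\kappa/2,b]$. Let $v_i$ be the integral of $\mu_s$ over block $i$. Then $v_i\le q^b$, and (3) gives $|v_i|\le4(\kappa/s_i)^\gamma$. By Cauchy–Schwarz on each block and the monotonicity of $s^{1-\gamma}$,

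$$
\int_0^b\sqrt{|\mu_s|}\,ds\le\sum_i\sqrt{s_i|v_i|}\lesssim\Lambda\big(\sqrt\kappa+\sqrt b/z\big).\tag{15}
$$

Apply this with $j=0$. Since $\sqrt{\kappa\nu}\le h^{d/4}\le h$ and $\bar b\nu\le1$, the last term of (12) is $\lesssim R\Lambda h$.

It remains to prove that

$$
\hat G_j\lesssim\varepsilon+\Lambda/z_j\qquad(1\le j\le j^*).\tag{16}
$$

Indeed, (16), (13) and $2^{-j^*}<2h$ give $\mathrm{pen}\lesssim R(\varepsilon+\Lambda^2h)$, which proves (9).

**Step 3: coarse levels.** Let $b'=\kappa u^{-1/(1+\gamma)}$ and $M=u^{4/(d+2)}$. Then $T(b')\le M$ and $N\nu b'=M$, so the cubes of $\mathcal E_j$ have $q_w$-mass at most $2M$. Hellinger distance does not increase under partitioning, so

$$
\sum_Q\big(\sqrt{q_w(Q)}-\sqrt{p(Q)}\big)^2\le\varepsilon .
$$

It follows that $P\le2\varepsilon+4M+1/z$. If $M\le\varepsilon+1/z$, use the height $\min(b',\bar b)$ and the first entry of the minimum in $\hat G_j$. Together with (13), this gives (16).

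**Step 4: fine levels.** Suppose that $M>\varepsilon+1/z$. Then

$$
P\lesssim\min(1,M),\qquad \varepsilon\le\zeta\le z^{-(3d-2)/4}\le z^{-2}.\tag{17}
$$

We use the height $b=b_j$. By (13) and (14), it suffices to show that $P\hat U(b)\lesssim\Lambda^2z^{-2}$. From (5) and $\langle\mu_s,p\rangle\le|\mu_s|$,

$$
\hat U(b)\le\|q^b-p\|^2+4\lambda b^2+4\sqrt\lambda\int_0^b\!\!\int_0^b\sqrt{\langle\mu_s,\mu_{s'}\rangle}\,ds\,ds'+8\sqrt\eta\int_0^b\sqrt{|\mu_s|}\,ds.\tag{18}
$$

We bound $P$ times each term. The second term is covered by (14).

*First term.* Call $Q\in\mathcal E_j$ *overloaded* if $q_w(Q)>4p(Q)$. Such cubes have total $q_w$-mass at most $4\varepsilon$. For any measure $v\le q^b$, we have $v(Q)\le\nu b$ on $\mathcal E_j$. The overloaded cubes therefore contribute at most $4\varepsilon N\nu b/P$ to $\|v\|^2$. The other cubes contribute at most $4|v|$. By (14),

$$
P\|v\|^2\lesssim|v|+z^{-2}.\tag{19}
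$$

In the same way, the overloaded cubes contribute at most $4\varepsilon N\nu b/P+\varepsilon$ to $\|q^b-p\|^2$. The others contribute at most

$$
9\sum_Q\big(\sqrt{q^b(Q)}-\sqrt{p(Q)}\big)^2\le18(\varepsilon+T(b)).
$$

By (14) and (17), $P\|q^b-p\|^2\lesssim z^{-2}$.

*Third term.* By Cauchy–Schwarz, the double integral is at most

$$
\sum_{i,i'}\sqrt{s_is_{i'}\langle v_i,v_{i'}\rangle}\le\Lambda^2\max_is_i\|v_i\| .
$$

By (19) and $\gamma\le2$,

$$
Ps_i^2\|v_i\|^2\lesssim s_i^2(\kappa/s_i)^\gamma+s_i^2z^{-2}\lesssim b^2z^{-2}.
$$

So $P$ times the third term is $\lesssim\Lambda^2\sqrt{P\lambda}\,b/z\le\Lambda^2z^{-2}$.

*Fourth term.* By (15), $P$ times this term is $\lesssim\Lambda P\sqrt\zeta\,(1+z^{(d-6)/4})$. For $d\ge6$, (17) bounds this by a multiple of $\Lambda z^{-(d+10)/8}\le\Lambda z^{-2}$. For $d\in\{4,5\}$, we have $P\lesssim\min(1,M)\le\sqrt u$. The bound is then a multiple of $\Lambda z^{-d/2}\le\Lambda z^{-2}$.

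This proves (16) and the theorem. ∎

### A.4 A reduction for the converses

Consider two priors on pairs $(\lambda,f)$, called the *null* and the *alternative*, where $\lambda$ is a finite measure. Such a pair defines an instance with

$$
\mu=\frac1B\frac{\lambda}{|\lambda|}+\Big(1-\frac1B\Big)\delta_{(1,\dots,1)} .
$$

If $B>1$, we require the value $f(1,\dots,1)$ to be the same for all pairs. Let $n=m/B\ge2$.

**Lemma 2.** *Suppose that each prior has a good event of probability at least $0.97$ on which $|\lambda|\ge250n$. Suppose that a Poisson process of intensity $\lambda$, labelled by $f$, has laws within total variation $0.1$ under the two priors. If $\max_\theta J(\theta)\le y$ on every good alternative, then every valid bound has a good null instance on which $\Pr\{\max_\theta\hat L(\theta)\le y\}\ge1/2$.*

*Proof.* The $m$ examples require $\mathrm{Bin}(m,1/B)$ draws from $\lambda/|\lambda|$. These can be read from the Poisson points in random order, provided there are enough of them. On a good event, Markov's and Chebyshev's inequalities at the threshold $125n$ show that this fails with probability at most $0.016$.

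Condition both priors on their good events. The two laws of the dataset are then within $0.1+2(0.03+0.016)<1/4$. By validity, the event in the lemma has probability at least $3/4$ under the conditioned alternative. It thus has probability at least $1/2$ under the conditioned null, and hence on some good null instance. ∎

### A.5 Proof of Theorem 2

It suffices to prove the bound separately for its three contributions and to use the class for the largest. Let $u$ be uniform on $[0,\frac12]^d$, and put

$$
g(x)=-K(x^{(1)}-\tfrac34)_+,\qquad w(y)=B\,\mathbf 1\{y\ge0\}.
$$

In all null instances below, $f=g$. The weight $w$ is then normalized with index $B$, and $q_w=\lambda/|\lambda|$.

**The term $\varepsilon$.** Take $\lambda=u$ and the single model $(1-\frac\varepsilon2)u+\frac\varepsilon2\delta_{x^*}$, where $x^*=(\frac58,0,\dots,0)$. Its misfit is at most $\varepsilon$. The objectives $g$ and $\min\{g,-K(\frac18-\|x-x^*\|)_+\}$ produce identical data. Their values of $J$ are $0$ and $-K\varepsilon/16$, which gives the claim.

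**Moment matching.** Let $k\ge1$ be an integer and let $0<ak\le1/32$. Take the nodes $0,a,2a$ and $t_i=i^2/(4k)$ for $1\le i\le k$. With $\Pi=2a^2\prod_it_i$, give the node $x$ the signed mass

$$
\varsigma(x)=\Pi\Big/\prod_{y\ne x}(y-x).
$$

Integration against $\varsigma$ is $\pm\Pi$ times the divided difference of order $k+2$, so $\varsigma$ has total mass zero. We have $a/t_i\le1/(8i^2)$ and

$$
\prod_{i'\ne i}\frac{t_{i'}}{|t_{i'}-t_i|}=\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le2 .
$$

Consequently,

$$
\varsigma(0)=1,\qquad \varsigma(2a)\ge1,\qquad -\tfrac83\le\varsigma(a)\le-2,\qquad |\varsigma(t_i)|\le8a^2/t_i^2 .
$$

The negative and positive parts of $\varsigma$ thus have a common mass in $[2,3]$. Normalize them to distributions $\pi_0$ and $\pi_1$, respectively. The law $\pi_1$ gives probability at least $1/3$ to each of $0$ and $2a$. The law $\pi_0$ is supported on $\{a,t_1,\dots,t_k\}$ and satisfies $\mathbb E_{\pi_0}[t\,\mathbf 1\{t\ne a\}]\le27a^2k$.

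For any set $E$, the derivative of order $k+2$ of $t\mapsto\Pr\{\mathrm{Poi}(t)\in E\}$ is bounded by $2^{k+2}$. By the mean value theorem for divided differences, the Poisson mixtures over $\pi_0$ and $\pi_1$ are within total variation

$$
\frac{\Pi\,2^{k+2}}{2\,(k+2)!}\le2a^22^{-k}.
$$

**The priors.** Divide $[0,\frac12]^d$ into $N$ equal cubes. Put $a=1000n/N$, $k=\lceil\log_2(20000n)\rceil$ and $\xi=2700ak$. Our choices of $N$ will ensure $\xi\le1$.

Let $\lambda$ be uniform within each cube. Its cube masses are drawn independently from $\pi_0$ under the null and from $\pi_1$ under the alternative. Under the alternative, replace $g$ on each cube of mass zero by $-K$ times the distance to the boundary of that cube. The result is still $K$-Lipschitz. All Poisson points have label $0$ under both priors, so the labelled processes are within $2Na^22^{-k}\le0.1$.

The good alternative event is that at least $N/4$ masses equal $0$ and at least $N/4$ equal $2a$. The good null event is that the masses other than $a$ sum to at most $\xi Na$. Both have probability at least $0.99$, by Hoeffding's and Markov's inequalities, and both imply $|\lambda|\ge250n$.

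On a good null, $\lambda/|\lambda|\ge u/(1+\xi)$, so $H^2(\lambda/|\lambda|,u)\le2\xi$. A uniform point in a cube of side $s$ has mean distance $s/(2(d+1))$ to the boundary. Therefore every model $p\ge u/2$ on $[0,\frac12]^d$ has $J=0$ under the null, while on good alternatives

$$
J\le-\frac{K}{32(d+1)N^{1/d}}.
$$

Lemma 2 gives slack of this size. We use it twice, each time rounding $N$ up to a $d$-th power, which at most doubles $N^{1/d}$.

- For $\varepsilon>0$, take $\Theta=\{u\}$ and $N\ge Cnk/\varepsilon$. Then $2\xi\le\varepsilon$ for a large absolute constant $C$.
- Take $\Theta$ to be the set of all $\lambda/|\lambda|$ from good nulls, so that some model has zero misfit. At most $4k\xi Na\lesssim n^2k^2/N$ masses differ from $a$. Hence $\log|\Theta|\lesssim(n^2k^2/N)\log(1+Nk)$. For $N\ge Cn^2\log^3(2n)/D$ with $C$ large, this is at most $D$, and $\xi\le1$ because $D\le n$.

These give the two remaining contributions. ∎

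### A.6 Proof of Theorem 3

The alternative below has half as many heavily weighted sites as the null, and samples each of them twice as often. This alone would change the collision rate among the other sites. A ladder of small corrections cancels that change at every lower objective value, and the corrections lower $J$ by much more than the missing sites do.

**Geometry.** Let $C$ be a large absolute constant, and put

$$
k=\big\lfloor m^{1/(2d+4+8/\gamma')}\big\rfloor,\qquad W=(k^2/100)^{1/\gamma'},\qquad s=\Big\lceil\frac1k\Big(\frac{Cm^2}{k^2W^2}\Big)^{1/d}\Big\rceil .
$$

Set $N=(ks)^d$ and $h=1/(2ks)$. For large $m$ we have $k\ge10$ and

$$
k^{2d+4}W^4\le m,\qquad s^d\ge m^{3/2}.\tag{20}
$$

The *sites* are the $N$ points whose coordinates all have the form $(2ki+i')h$ with $0\le i<s$ and $0\le i'<k$. They form $s^d$ blocks of $k^d$ sites each. Distinct sites are at least $h$ apart, and distinct blocks are at least $(k+1)h$ apart. The model is uniform on the sites.

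Each block independently draws a type $i$ uniformly from $\{1,\dots,k+1\}$. Given the type, each site $c$ in the block independently draws a level $Y_c\in\{i-1,i\}$ and a multiplier $V_c$, as specified below. Set $f(c)=KhY_c$. This is $K$-Lipschitz on the sites, so it extends to $\mathcal X$.

Let $w_0(y)=W$ for $y=k+1$ and $w_0(y)=1$ for $y\le k$. We apply Lemma 2 with $B=1$ and

$$
\lambda_c=aV_c/w_0(Y_c),\qquad a=1000m/N .
$$

**The priors.** For $1\le i\le k$, define

$$
z_i=1+\frac{k(2k-1)}{2(k-1)}+2(k-i)\in[k,4k].
$$

The probability of the upper level $Y_c=i$ is as follows.

| Type | Null | Alternative |
|---|---|---|
| $i\le k$ | $1/2$ | $(1-1/z_i)/2$ |
| $i=k+1$ | $1/k$ | $1/(2k)$ |

Under the null, $V_c=1$. Under the alternative, $V_c$ is the ratio of the null probability of $Y_c$ to its alternative probability, given the type. There is one exception: at level $0$, $V_c$ is a Bernoulli variable with this ratio as its mean. In all cases $0\le V_c\le2$.

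**Matching moments.** Use the subscripts $0$ and $1$ for the null and the alternative. By construction,

$$
\mathbb E_1[V_c\mathbf 1\{Y_c=y\}\mid\text{type}]=\Pr\nolimits_0\{Y_c=y\mid\text{type}\}.
$$

Hence $\mathbb E[\lambda_c\mathbf 1\{Y_c=y\}]$ is the same under both priors. By conditional independence, so is $\mathbb E[\lambda_c\lambda_{c'}\mathbf 1\{Y_c=y,Y_{c'}=y'\}]$ for $c\ne c'$.

For $c=c'$, consider

$$
e_y=(k+1)\big(\mathbb E_1[V_c^2\mathbf 1\{Y_c=y\}]-\Pr\nolimits_0\{Y_c=y\}\big).
$$

At level $0$ we have $V_c^2=V_c$, so $e_0=0$. The choice of the $z_i$ gives

$$
e_y=\frac1{2(z_y-1)}-\frac1{2(z_{y+1}+1)}=0\quad(1\le y<k),\qquad e_k=\frac1{2(z_k-1)}-\frac{k-1}{k(2k-1)}=0 .
$$

Finally, $e_{k+1}=1/k$. So the only labelled moment of order at most two that differs between the priors is $\mathbb E[\lambda_c^2\mathbf 1\{Y_c=k+1\}]$. It differs by at most $a^2/(kW)^2$.

**Total variation.** Fix a block. Its total intensity $S$ is at most $2ak^d$, which tends to zero by (20). The labelled Poisson process on the block has the following outcome probabilities:

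- no point: $\mathbb E e^{-S}$;
- exactly the point $(c,y)$: $\mathbb E[\lambda_c\mathbf 1\{Y_c=y\}e^{-S}]$;
- exactly the points $(c,y)$ and $(c',y')$: $\mathbb E[\lambda_c\lambda_{c'}\mathbf 1\{Y_c=y,Y_{c'}=y'\}e^{-S}]$, halved if $c=c'$.

Replace $e^{-S}$ in these three cases by $1-S+S^2/2$, $1-S$ and $1$, respectively, and discard outcomes with three or more points. The total error is $\lesssim(ak^d)^3$. What remains involves only the moments compared above. For each site, the unmatched moment appears with coefficients $\frac12$, $-1$ and $\frac12$.

Summing over the $N/k^d$ independent blocks, the total variation between the two processes is

$$
\lesssim\frac{Na^2}{k^2W^2}+Na^3k^{2d}\lesssim\frac1C+\frac{k^{2d+4}W^4}{C^2m}.
$$

By (20), this is at most $0.1$ when $C$ is large.

**Separation.** We have $J=Kh\bar Y$, where $\bar Y$ is the average level. The table gives

$$
\mathbb E_0\bar Y-\mathbb E_1\bar Y\ge\frac1{k+1}\sum_{i\le k}\frac1{2z_i}\ge\frac1{9k}.
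$$

Under either prior, $\bar Y$ has standard deviation at most $(k+1)m^{-3/4}=o(1/k)$. Likewise, $|\lambda|/(Na)$ concentrates around a mean of at least $1/2$.

Let the good events require that $|\lambda|\ge250m$ and that $\bar Y$ is within $1/(200k)$ of its mean. Under the null, also require that at most a fraction $100/k^2$ of the sites have level $k+1$. By Chebyshev's and Markov's inequalities, both good events have probability at least $0.97$ for large $m$. The values of $J$ on the two events are separated by at least $Kh/(10k)$.

On a good null, give level $y$ the weight $w=Zw_0(y)$, where $Z=\frac1N\sum_c1/w_0(Y_c)\le1$. This is a nondecreasing function of the objective value. The target $q_w$ is exactly the uniform model, and

$$
\mathbb E_\mu[w^\alpha]=\mathbb E_{q_w}[w^{\gamma'}]\le1+100W^{\gamma'}/k^2=2 .
$$

By Lemma 2, on some good null instance the slack is, with probability at least $1/2$, no less than

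$$
\frac{Kh}{10k}\ \ge\ c(d,\alpha)\,K\,m^{-2/d}\,k^{(2+4/\gamma'-d)/d}\ \ge\ c'(d,\alpha)\,K\,m^{-2/d+\chi}.\qquad∎
$$
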